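# GROWTH LIMITS FOR STEP CONTROL BY GRADIENT DIRECTIONS

Claude

*Autonomous unpublished manuscript*

Uryas'ev [1] proved a convergence theorem for a normalized stochastic gradient method whose step may increase as well as decrease. He also recommended a simpler scheme, without proof: multiply the step by $\gamma_1>1$ if two successive gradients form an acute angle, and by $\gamma_2<1$ otherwise. We determine how far convergence extends to this scheme and to other rules that see only directions.

Consider any deterministic rule of this kind that changes the step by bounded factors and enlarges it at least $\gamma$ times, $\gamma>1$, whenever the direction turns by less than $\delta$. We show that in sufficiently high dimension the rule diverges on some smooth strongly convex function, even with exact gradients. If the condition number is at most $\varkappa$ and the dimension is unrestricted, the largest admissible value of $\gamma-1$ has order

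$$1/\ln\varkappa\quad\text{for fixed }\delta<\pi/2,\qquad\qquad 1/\sqrt{\varkappa}\quad\text{for }\delta=\pi/2 .$$

A two-factor scheme attains both orders and converges linearly. For every pair $\gamma_1,\gamma_2$ we also construct a smooth convex Lipschitz function on which the recommended scheme diverges from an open set of initial data, under all sufficiently small gradient errors.

## PRELIMINARY REMARKS

We minimize a convex function $f$ on $R^n$ by the process

$$x^{s+1}=x^s+\rho_sd^s,\qquad d^s=-\xi^s/\|\xi^s\|. \tag{1}$$

Except in Theorem 3, $\xi^s=\nabla f(x^s)$, and the process stops if this vector vanishes. The theorem of [1] concerns Lipschitz functions and the adjustment

$$\rho_{s+1}=\rho_s\,a^{-(\xi^{s+1},d^s)-\Delta}, \tag{2}$$

which uses the length of $\xi^{s+1}$. No condition number enters its hypotheses. The recommended scheme is the case $\delta=\pi/2$ of

$$\rho_{s+1}=\rho_s\cdot\begin{cases}\gamma_1,&\text{if }\angle(d^s,d^{s+1})<\delta,\\ \gamma_2&\text{otherwise},\end{cases}\qquad 0<\gamma_2<1<\gamma_1. \tag{3}$$

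The only further restriction proposed in [1] is $\gamma_1\gamma_2<1$.

The idea of watching for changes of direction goes back to Kesten [2], and it is applied coordinatewise in [3]. The closest result known to us is that of Plakhov and Cruz [4]. For a one-dimensional process with capped, unnormalized steps and suitable symmetric noise, they show that $\gamma_1\gamma_2=1$ separates convergence from divergence. Rules that also use gradient lengths are studied in [5–8]; that of [8] converges on smooth convex functions without knowledge of their constants. Directions are supplemented by comparisons of function values in [9]. Counterexamples to other particular step rules appear in [10, 11]. We borrow the method of prescribing a trajectory and then interpolating a function [12, 13], and the use of orthogonal blocks, as in [14].

A *direction rule* in $R^n$ is any sequence of deterministic positive functions $\rho_s=\rho_s(d^0,\dots,d^s)$. Thus it may use the entire history. Fix $K\ge2$ and $0<\delta\le\pi/2$. We use the following conditions:

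a) $1/K\le\rho_{s+1}/\rho_s\le K$;

b) $\rho_{s+1}\ge\gamma\rho_s$ whenever $\angle(d^s,d^{s+1})<\delta$, where $\gamma>1$;

c) $\rho_{s+m}\ge2\rho_s$ whenever $\angle(d^i,d^{i+1})<\delta$ for all $s\le i<s+m$.

Condition b) implies c) with $m=\lceil\ln2/\ln\gamma\rceil$, while c) also admits rules that react with a delay. Besides (3), these conditions cover (2) with $\xi^{s+1}$ normalized, if $a>1$ and $0\le\Delta<\cos\delta$.

Let $F_\varkappa$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, for some $\mu,L$ with $L/\mu=\varkappa$. The letter $C$ denotes constants that depend only on $K$ and $\delta$.

Informally, the two orders arise as follows. The step can grow during a run of small turns in which $f$ decreases but the point comes no closer to the minimizer. During such a run $f/\rho^2$ lies roughly between $\mu$ and $L$. If the turns are bounded away from $\pi/2$, this ratio falls geometrically, so the run lasts about $\ln\varkappa$ iterations. If they may be almost right angles, it can fall as slowly as $L/j$, and the run lasts about $\sqrt\varkappa$ iterations. A rule fails if one such run more than compensates for the reduction of the step at its end.

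For points $x^s$, vectors $g^s$ and numbers $f_s$, put

$$D(s,t)=f_t-f_s-(g^s,x^t-x^s).$$

**LEMMA 1.** Suppose that $A_1,A_2>0$ and that for all $s\ne t$

$$\|g^s-g^t\|^2\le A_1D(s,t),\qquad \|x^s-x^t\|^2\le A_2D(s,t). \tag{4}$$

Then some $f\in F_\varkappa$, $\varkappa=2A_1A_2+3$, has $f(x^s)=f_s$ and $\nabla f(x^s)=g^s$ for all $s$.

**Proof.** By [15, Theorem 2.4], data on an arbitrary subset of $R^n$ that satisfy $D(s,t)\ge\|g^s-g^t\|^2/(2L')$ extend to a convex function with $L'$-Lipschitz gradient. Coinciding points carry the same data, since for them $D(s,t)+D(t,s)=0$.

Put $\mu=1/A_2$ and subtract from our data the values and gradients of $\mu\|x\|^2/2$. The new quantities satisfy $\tilde D\ge D/2$ and

$$\|\tilde g^s-\tilde g^t\|^2\le2(A_1+\mu)D\le4(A_1+\mu)\tilde D.$$

Extend them with $L'=2(A_1+\mu)$ and add $\mu\|x\|^2/2$ back. ∎

In the constructions we first choose the directions, letting the rule supply the steps. We then choose $f_s>0$ and $g^s=-G_sd^s$ with $G_s>0$. By induction, process (1) for the function of Lemma 1 reproduces the chosen trajectory. With $h(s,t)=(d^s,x^t-x^s)$ we have $D=f_t-f_s+G_sh$. Hence either of the inequalities

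$$G_sh(s,t)\ge2f_s,\qquad\qquad 2f_s+G_s|h(s,t)|\le f_t/2 \tag{5}$$

implies

$$D(s,t)\ge(f_s+f_t)/2. \tag{6}$$

## DIVERGENCE PROOF

**THEOREM 1.** There is a constant $C$ with the following property. Let $m\ge1$ and $n\ge Cm^2$. For every direction rule in $R^n$ satisfying a) and c), there is $f\in F_\varkappa$, $\varkappa=e^{Cm}$, such that $f(x^s)\to\infty$ at a geometric rate when $x^0=0$.

We begin with the trajectory. Put

$$c=\frac1{8K},\qquad\alpha=\cos\frac\delta2,\qquad\varepsilon=\frac\delta{16},\qquad\theta=\frac{(1-\alpha)\varepsilon}{2K}.$$

Integers $M$ and $J\ge3$ will be fixed below. Take mutually orthogonal subspaces $E_0,\dots,E_{J-1}$ of dimension $M$, and let $E_{k+J}=E_k$.

We divide the indices into blocks $s_k<s\le s_{k+1}$, where $s_0=0$. Put $R_k=\rho_{s_k}$, and let $s_{k+1}$ be the first $s>s_k$ with $\rho_{s-1}\ge2KR_k$. This index is called *closing*, and the other indices of the block are *inner*. The index $0$ is regarded as closing block $-1$, with $s_{-1}=-1$ and $R_{-1}=R_0/2$.

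Start with a unit vector $d^0=w^0=v^0\in E_0$. For $s$ in block $k\ge0$, let $y^s$ be the projection of $x^s-x^{s_k}$ on $E_k$. If $s$ is closing, let $v^s$ be any unit vector in $E_{k+1}$. If $s$ is inner, take a unit vector $e^s\in E_k$ orthogonal to $v^{s_k},\dots,v^{s-1}$ and put

$$v^s=\alpha_sv^{s-1}+\sqrt{1-\alpha_s^2}\,e^s .$$

Here $\alpha_s=\alpha$ if $\rho_{s-1}\le\theta\|y^s\|$ (a *smooth* index), and $\alpha_s=0$ otherwise (a *sharp* index). In all cases set

$$\beta_s=\frac{(v^s,y^s)+c\rho_{s-1}}{\|y^s\|^2},\qquad w^s=v^s-\beta_sy^s,\qquad d^s=\frac{w^s}{\|w^s\|}.$$

These choices do not use $\rho_s$, and they give

$$(w^s,y^s)=-c\rho_{s-1}. \tag{7}$$

Write $\sigma_s=\rho_s/\|w^s\|$ and $\lambda_s=1-\sigma_s\beta_s$. Then

$$y^{s_k+1}=\sigma_{s_k}v^{s_k},\qquad y^{s+1}=\lambda_sy^s+\sigma_sv^s\quad(s\text{ inner}). \tag{8}$$

The closing step changes the projection on $E_k$ from $y^s$ to $\lambda_sy^s$.

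**LEMMA 2.** For $s\ge1$ we have $\|w^s-v^s\|\le1/4$ and $1/2\le\lambda_s\le1$. There is $M\le Cm$, independent of $J$, such that every block has at most $M$ indices.

**Proof.** Along with the first two assertions we prove by induction that

$$\|y^s\|\ge\tfrac45\rho_{s-1},\qquad0\le(v^s,y^s)\le\varepsilon\|y^s\|. \tag{9}$$

Suppose (9) holds at $s$. Then

$$\|w^s-v^s\|=\beta_s\|y^s\|\le\varepsilon+\tfrac54c<\tfrac14,$$

so $\frac45\rho_s\le\sigma_s\le\frac43\rho_s$. At a smooth index $\sigma_s\beta_s\le K\theta/3<1/2$. At any other index $(v^s,y^s)=0$, so $\sigma_s\beta_s\le\frac43Kc\cdot\frac{25}{16}<1/2$. For inner $s$, (7) gives

$$\|y^{s+1}\|^2=\|y^s\|^2-2c\sigma_s\rho_{s-1}+\rho_s^2\ge\|y^s\|^2+\tfrac23\rho_s^2. \tag{10}$$

The first inequality of (9) at $s+1$ now follows from (10) or from (8). The second needs checking only if $s+1$ is smooth. The first index of a block is sharp by (8), so $s$ is then inner, and

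$$0\le(v^{s+1},y^{s+1})=\alpha\big(\lambda_s(v^s,y^s)+\sigma_s\big)\le\alpha\big(\varepsilon+\tfrac43\theta\big)\|y^{s+1}\|\le\varepsilon\|y^{s+1}\|.$$

This completes the induction, which starts from (8) at $s=1$.

At a sharp index of block $k$ we have

$$\tfrac45R_k\le\|y^s\|<2KR_k/\theta,\qquad\rho_s>\theta\|y^s\|/K .$$

By (10), $\|y^s\|^2$ increases throughout the block, and each sharp index multiplies it by at least $1+2\theta^2/(3K^2)$. The block therefore has at most $C$ sharp indices.

At a smooth index $\|w^s-v^s\|\le\varepsilon+c\theta\le\delta/8$, so $\angle(d^s,v^s)<\delta/4$. Two successive smooth indices thus have $\angle(d^{s-1},d^s)<\delta$. A maximal run of smooth indices follows a sharp one, so its first step is at least $4\theta R_k/(5K^2)$. All its steps are below $2K^2R_k$. By c), its length is at most $Cm$.

These bounds hold for as long as the construction proceeds. With a suitable $M\le Cm$, the block therefore closes before $E_k$ is exhausted. ∎

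Put $B=5K^3M$. For $s$ in block $k$ we obtain

$$R_{k+1}\ge2R_k,\qquad K^{-M}R_k\le\rho_s\le2K^3R_k,\qquad\sum_{i\le s_{k+1}}\rho_i\le BR_k. \tag{11}$$

Define

$$Q=\frac{40K^2}{c},\qquad\eta=\frac c{8K}(2KQ)^{-M},$$

and let $J$ be the least integer with $2^J\ge4B/\eta$. Then $3\le J\le Cm$, so the construction needs $JM\le Cm^2$ dimensions. Let $H_s=c\rho_s/(4K)$ for inner $s$, and $H_s=2^{-M}c\rho_s/(4K)$ for closing $s$.

**LEMMA 3.** Let $s$ be in block $k$ and $t$ in block $l$. Then $h(s,t)\ge H_s$ if $l<k$, and also if $t>s$ and $l<k+J$.

**Proof.** First let $t>s$ and $l<k+J$. No subspace is reused between times $s$ and $t$.

If $s$ is inner, then $w^s\in E_k$. By (8), the projection of $x^t-x^s$ on $E_k$ is

$$(P-1)y^s+\sum_iP_i\sigma_iv^i .$$

The sum is over inner indices $i$ of the block with $s\le i<t$. The coefficients $P,P_i$ are products of the numbers $\lambda$, and $0<P\le P_s\le1$. Since $e^i\perp w^s$ for $i>s$,

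$$(w^s,v^i)=\alpha_{s+1}\cdots\alpha_i\,(w^s,v^s)\ge0,\qquad(w^s,v^s)\ge3/4 .$$

Using (7), we get

$$(w^s,x^t-x^s)\ge(1-P)c\rho_{s-1}+\tfrac35P_s\rho_s\ge c\rho_s/K .$$

Division by $\|w^s\|\le5/4$ gives the assertion.

If $s$ is closing, the projection of $x^t-x^s$ on $E_k$ is $-\sigma_s\beta_sy^s$. It contributes a nonnegative amount to $(w^s,x^t-x^s)$, and this term is absent for $s=0$. The projection on $E_{k+1}$ is a positive combination of vectors $v^i$ with $(v^s,v^i)\ge0$. In it $v^s$ has coefficient at least $2^{-M}\sigma_s$. Hence $h(s,t)\ge\frac{16}{25}2^{-M}\rho_s\ge H_s$.

Now let $l<k$. The vector $x^s-x^{s_k}$ differs from $y^s$ by an element of $E_{k-1}$, while $d^s\in E_k+E_{k+1}$. Thus (7) gives

$$(d^s,x^{s_k}-x^s)\ge\tfrac45c\rho_s/K.$$

The steps before time $s_k$ that have a component in $E_k+E_{k+1}$ belong to blocks with numbers at most $k+1-J$. By (11), their total length is at most $2^{1-J}BK^M\rho_s\le c\rho_s/(2K)$. Hence $h(s,t)\ge\frac3{10}c\rho_s/K\ge H_s$. ∎

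**Proof of Theorem 1.** For $s$ in block $k$ put

$$G_s=Q^{-(s-s_k)}R_k,\qquad f_s=G_sH_s/2 .$$

Then $G_s\le R_k$ and $\eta R_k^2\le f_s\le R_k^2$. For the pairs in Lemma 3, the first inequality of (5) holds. We verify the second for the two remaining kinds of pairs.

Suppose $t=s-r<s$ lies in the same block. Then $t$ is inner and $|h(s,t)|\le K^r\rho_t$. Therefore

$$f_s\le(K/Q)^rf_t\le f_t/10,\qquad G_s|h(s,t)|\le(K/Q)^r\,(8K/c)f_t\le f_t/5 .$$

Suppose $t$ lies in a block $l\ge k+J$. Then (11) gives

$$2f_s+G_s|h(s,t)|\le(2+B)R_kR_l\le2^{1-J}Bf_t/\eta\le f_t/2 .$$

Thus (6) holds for all $s\ne t$. Also $\|g^s\|^2\le f_s/\eta$ and $\|x^s\|^2\le B^2f_s/\eta$. Lemma 1 applies with $A_1=4/\eta$ and $A_2=4B^2/\eta$, and $2A_1A_2+3\le e^{Cm}$. Finally, $f_s\ge\eta4^kR_0^2$, where $k\ge s/M-1$. ∎

## THE ACUTE-ANGLE TEST

A rule that responds to every acute angle fails at a much smaller condition number.

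**THEOREM 2.** There is a constant $C=C(K)$ with the following property. Let a direction rule in $R^n$ satisfy a) and b) with $\delta=\pi/2$. Put $m=\lceil\ln2/\ln\gamma\rceil$ and suppose $n\ge Cm\ln(2m)$. Then there is $f\in F_\varkappa$, $\varkappa=Cm^2$, such that $f(x^s)\to\infty$ at a geometric rate when $x^0=0$.

**Proof.** We now put

$$c=\frac1{8K^2},\qquad H=\frac c{2K^2},\qquad M=2+m\lceil\log_22K\rceil,\qquad\varepsilon=\frac H{8K^2M}.$$

Let $J$ be the least integer with $2^J\ge18K^2M^2/H$. We require $n\ge JM$.

Define $s_k$ and $R_k$ as before, but let block $k$ consist of the indices $s_k\le s<s_{k+1}$. Choose the unit vectors $d^s$ successively so that

$$\begin{aligned}&(d^s,d^{s-1})=-c&&\text{if } s\text{ begins a block},\\&(d^s,d^{s-1})=\varepsilon,\quad(d^s,d^{s-2})=-c&&\text{otherwise}.\end{aligned} \tag{12}$$

All other products $(d^s,d^i)$ with $0<s-i<n$ are to vanish, and conditions involving negative indices are omitted. In the Gram matrix prescribed for at most $n$ consecutive directions, the off-diagonal entries of each row have absolute sum at most $4c$. Its eigenvalues lie in $(0,2)$, so the choice is possible in $R^n$.

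By b), the step grows by at least the factor $\gamma$ at each iteration within a block. Hence a block has at most $M$ indices, its steps lie in $[R_k,2K^2R_k]$, and $R_{k+1}\ge2R_k$. The total length of the steps in blocks $0,\dots,k$ is at most $4K^2MR_k$. The displacement over any part of block $k$ has norm at most $2K^2\sqrt{2M}\,R_k$, by the bound on the eigenvalues. Thus $\|x^s\|^2\le CMR_k^2$ in block $k$.

For the $j$-th index $s$ of block $k$ put

$$f_s=\frac{R_k^2}{j},\qquad G_s=\frac{2R_k}{Hj}.$$

Call the pair $(s,t)$ exceptional if $t=s-1$ and $j\ge2$.

If $s<t\le s+n$, then $h(s,t)\ge(1-2cK^2)\rho_s\ge HR_k$. If $t<s$ and the pair is not exceptional, the sum $h(s,t)=-\sum_{t\le i<s}\rho_i(d^s,d^i)$ includes a product equal to $-c$ in (12). Indices $i\le s-n$ lie at least $J$ blocks back, so

$$h(s,t)\ge\frac{c\rho_s}{K^2}-\varepsilon K\rho_s-4K^2M2^{-J}R_k\ge HR_k .$$

In both cases the first inequality of (5) holds.

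If $t>s+n$, then $t$ lies in a block $l\ge k+J$, and

$$2f_s+G_s|h(s,t)|\le\frac{9K^2M}{H}R_kR_l\le\frac{R_l^2}{2M}\le\frac{f_t}2 .$$

So (6) holds for all nonexceptional pairs. Since $\|g^s\|^2\le Cf_s$ and $\|x^s\|^2\le CM^2f_s$, these pairs satisfy (4) with $A_1=C$ and $A_2=CM^2$.

For an exceptional pair,

$$D(s,s-1)=\frac{R_k^2}{j(j-1)}-\varepsilon G_s\rho_{s-1}\ge\frac{R_k^2}{2j^2}.$$

Here $\|g^s-g^{s-1}\|^2\le CR_k^2/j^2$ and $\|x^s-x^{s-1}\|^2\le CR_k^2$, so (4) holds again. It remains to apply Lemma 1 and to note that $f_s\ge4^kR_0^2/M$. ∎

The functions just constructed have unbounded gradients. For scheme (3), the failure also occurs in the function class of [1], and it survives perturbations.

**THEOREM 3.** Let $\delta=\pi/2$ and $0<\gamma_2<1<\gamma_1$. There exist a dimension $N$, a coercive convex Lipschitz function $f\in C^\infty(R^N)$ with Lipschitz gradient, a number $\nu>0$, and a nonempty open set of initial data $(x^0,\rho_0)$, with the following property. For these data, process (1), (3) has $\rho_s\to\infty$ and $\|x^s\|\to\infty$ whenever $\|\xi^s-\nabla f(x^s)\|\le\nu$ for all $s$.

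**Proof.** Let $K=\max\{2,\gamma_1,1/\gamma_2\}$. Take $c$ and $H$ as in the preceding proof, and put $\varepsilon=H/(2K)$. Choose $N\ge5$ with $\Lambda=\gamma_1^{N-1}\gamma_2\ge4/H$.

Take unit vectors $\bar d^s\in R^N$, periodic in the integer $s$ with period $N$, that satisfy (12) with blocks beginning at the multiples of $N$. All other products of vectors with different residues are to vanish. Their Gram matrix is again positive definite.

Let $\bar\rho_0=1$, with $\bar\rho_s=\gamma_2\bar\rho_{s-1}$ if $N\mid s$ and $\bar\rho_s=\gamma_1\bar\rho_{s-1}$ otherwise. Put $\bar x^t=\sum_{i=-\infty}^{t-1}\bar\rho_i\bar d^i$. Then $\bar\rho_{t+N}=\Lambda\bar\rho_t$, $\bar x^{t+N}=\Lambda\bar x^t$, and

$$(1-\Lambda^{-1})(\bar d^s,\bar x^t)=\sum_{i=t-N}^{t-1}\bar\rho_i(\bar d^s,\bar d^i). \tag{13}$$

Suppose that $s<t\le s+N-2$, or that $t=s+N-1$ and $N\mid s$. Then (13) contains the term $\bar\rho_s$ and at most four negative terms. Each of these has $i\le s+2$ and absolute value at most $cK^2\bar\rho_s=\bar\rho_s/8$. Hence $(\bar d^s,\bar x^t)>0$.

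For $t=s$, (13) gives

$$a_s:=-(\bar d^s,\bar x^s)\ge\big(c/K^2-\varepsilon K-2/\Lambda\big)\bar\rho_s\ge H\bar\rho_s .$$

If $N\nmid s$, it follows that $-(\bar d^s,\bar x^{s-1})=a_s+\varepsilon\bar\rho_{s-1}\le2a_s$.

For $0\le s<N$ put $p^s=-3^{-s}\bar d^s/a_s$. For $0\le t<N$ we have $(p^t,\bar x^t)=3^{-t}$. All other products $(p^s,\bar x^t)$ are negative, except for $s=t+1$, when the product is at most $\frac23\,3^{-t}$. Consequently, for small $b>0$, the maximum

$$\varphi(x)=\max\{b\|x\|,\ (p^0,x),\dots,(p^{N-1},x)\}$$

is attained at $\bar x^t$ only by $(p^t,x)$.

Extend $p^t$ periodically. By homogeneity there is $r\in(0,H/2)$ such that $\varphi(x)=(p^t,x)$ whenever $\|x-\tau\bar x^t\|\le2r\tau\bar\rho_t$, for all $t$ and $\tau>0$. Let $f$ be the convolution of $\varphi$ with a smooth probability density supported in the ball of radius $r$. This function has the stated properties. Since $\bar\rho_t\ge1$ for $t\ge0$,

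$$\nabla f(x)=p^t\quad\text{if }\ \|x-\tau\bar x^t\|\le r\tau\bar\rho_t,\quad\tau\ge1,\quad t\ge0 .$$

The ratio $\sum_{i<s}\bar\rho_i/\bar\rho_s$ is periodic. We can therefore choose $0<\nu'<\varepsilon/2$ with $\nu'\sum_{i<s}\bar\rho_i\le r\bar\rho_s/2$ for all $s$. Choose $\nu$ so that an error of norm at most $\nu$ changes each direction $p^t/\|p^t\|$ by at most $\nu'$. Such errors preserve the signs of the products of successive directions.

Let $\rho_0>1$ and $\|x^0-\rho_0\bar x^0\|<r\rho_0/2$. Induction gives

$$\|x^s-\rho_0\bar x^s\|<r\rho_0\bar\rho_s,\qquad\|d^s-\bar d^s\|\le\nu',\qquad\rho_s=\rho_0\bar\rho_s .$$

Since $\|\bar x^s\|\ge H\bar\rho_s$ and $\Lambda>1$, the assertion follows. ∎

## A MATCHING CONVERGENCE THEOREM

For $0<\delta\le\pi/2$ and $0<\gamma_2<1$ put

$$\Gamma=\min\Big\{8\sqrt\varkappa,\ 4+\frac{2\ln4\varkappa}{\cos\delta}\Big\},\qquad\overline W=\frac{9\Gamma+2}{1-\gamma_2^2},\qquad T=2\max\Big\{\frac{\varkappa}{\gamma_2\sin\delta},\ 1+\overline W\Big\}.$$

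The second entry of the minimum is infinite when $\delta=\pi/2$. For fixed $\delta$ and $\gamma_2$ we have $T=O(\varkappa)$.

**THEOREM 4.** Let $f\in F_\varkappa$ have constants $\mu,L$ and minimizer $x^*$, and let

$$0<\gamma_1^2-1\le\frac{1-\gamma_2^2}{18\Gamma+4}. \tag{14}$$

Then in any dimension, for any $x^0$ and $\rho_0>0$, process (1), (3) with exact gradients either stops at $x^*$ or satisfies

$$\|x^{s+1}-x^*\|^2\le\big(\|x^0-x^*\|^2+T\rho_0^2\big)(1+1/T)^{-(s-s^*)},\qquad s\ge s^* .$$

Here $s^*$ is the least nonnegative integer with $\gamma_1^{s^*}L\rho_0\ge\|\nabla f(x^0)\|$.

**Proof.** Assume $x^*=0$ and $f(0)=0$. Write

$$f_s=f(x^s),\qquad g^s=\nabla f(x^s),\qquad G_s=\|g^s\|,\qquad a_s=-(d^s,x^s).$$

We use the standard inequality

$$f(y)-f(x)-(\nabla f(x),y-x)\ge\max\Big\{\frac\mu2\|y-x\|^2,\ \frac{\|\nabla f(y)-\nabla f(x)\|^2}{2L}\Big\}. \tag{15}$$

Applied to $0$ and $x^s$ in both orders, it gives

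$$f_s\le G_sa_s,\qquad G_s\le La_s,\qquad f_s\le La_s^2/2,\qquad\mu\|x^s\|^2\le G_sa_s. \tag{16}$$

Introduce the functions

$$\omega(z)=\max\Big\{\frac\mu2,\ \frac{z\cos\delta}2,\ \frac{z^2}{8L}\Big\},\qquad W(z)=\overline W-9\int_z^\infty\frac{du}{\omega(u)} .$$

Splitting the integral at $2\sqrt{\mu L}$, or at $\mu$ and $4L$, shows that $\int_0^\infty du/\omega(u)\le\Gamma$. Thus $W$ increases and $0<\overline W-9\Gamma\le W\le\overline W$. Put

$$V_s=\|x^{s+1}\|^2+\rho_s^2\,W(f_s/\rho_s^2).$$

We claim that for $s\ge1$

$$V_s\le V_{s-1}-\tfrac12(\rho_s^2+\rho_sa_s). \tag{17}$$

Write $\rho=\rho_{s-1}$, $z=f_s/\rho^2$, $z'=f_{s-1}/\rho^2$ and $\psi=\angle(d^{s-1},d^s)$. Then

$$V_s-V_{s-1}=\rho_s^2-2\rho_sa_s+\rho_s^2W(f_s/\rho_s^2)-\rho^2W(z').$$

If $\psi\ge\delta$, the right side is at most

$$-2\rho_sa_s+\rho^2\big[\gamma_2^2(1+\overline W)-\overline W+9\Gamma\big]\le-2\rho_sa_s-\rho^2,$$

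which proves (17).

Let $\psi<\delta$. By (14), $(\gamma_1^2-1)\overline W\le1/2$ and $\gamma_1^2\le5/4$. Hence

$$V_s-V_{s-1}\le\tfrac32\rho_s^2-2\rho_sa_s-\rho^2\big(W(z')-W(z)\big). \tag{18}$$

Moreover, (15) gives

$$f_{s-1}-f_s\ge\rho G_s\cos\psi+\max\Big\{\frac{\mu\rho^2}2,\ \frac{G_s^2\sin^2\psi}{2L}\Big\}, \tag{19}$$

so $z'\ge z$. If $a_s\ge2\rho$, then $a_s\ge\frac43\rho_s$, and (18) implies (17).

If $a_s<2\rho$, then (16) gives $z\rho/2\le G_s\le2L\rho$ and $z<2L$. The right side of (19) is then at least

$$\frac{G_s^2}{2L}(\cos\psi+\sin^2\psi)\ge\frac{z^2\rho^2}{8L}.$$

It is also at least $\mu\rho^2/2$ and at least $\frac12z\rho^2\cos\delta$. Thus $z'\ge z+\omega(z)$.

For $\bar z=\max\{z,\mu\}$ we have $\omega(z)=\omega(\bar z)\le\bar z/2$. On the interval $[z,z+\omega(z)]$, therefore, $\omega\le\omega(\frac32\bar z)\le\frac94\omega(z)$. It follows that $W(z')-W(z)\ge4$, and (18) again implies (17).

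It remains to bound the step from below. Adding two copies of (15) gives

$$\|g^s-g^{s-1}\|^2\le L\rho\,(g^s-g^{s-1},d^{s-1}).$$

So $g^s$ lies in the ball of radius $L\rho/2$ centered at $(L\rho/2-G_{s-1})d^{s-1}$, whence $G_s\le\max\{G_{s-1},L\rho\}$. If $\psi\ge\delta$, we also have $G_s\sin\delta\le\|g^s-g^{s-1}\|\le L\rho$.

Put $b_s=G_s/(L\rho_s)$ and $\bar b=1/(\gamma_2\sin\delta)$. A reduction of the step gives $b_s\le\bar b$, and an increase gives $b_s\le\max\{b_{s-1},1\}/\gamma_1$. Hence $b_s\le\bar b$ for $s\ge s^*$. For these $s$, (16) yields $\rho_sa_s\ge\|x^s\|^2/(\bar b\varkappa)$.

Since $V_s\le\|x^s\|^2+(1+\overline W)\rho_s^2$, we conclude from (17) that $V_{s-1}-V_s\ge V_s/T$ for $s>s^*$. Together with $V_{s^*}\le V_0\le\|x^0\|^2+T\rho_0^2$, this proves the theorem. ∎

**Consequence.** Fix $K\ge2$ and $0<\delta\le\pi/2$. Let $\gamma^*(\varkappa)$ be the supremum of those $\gamma$ for which, in every dimension, some direction rule satisfying a) and b) converges to the minimizer for all $f\in F_\varkappa$ and all $x^0$. As $\varkappa\to\infty$,

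$$\gamma^*(\varkappa)-1\asymp\begin{cases}1/\ln\varkappa,&\delta<\pi/2,\\ 1/\sqrt\varkappa,&\delta=\pi/2,\end{cases}$$

with constants depending only on $K$ and $\delta$.

The upper bounds follow from Theorems 1 and 2 with $m=\lceil\ln2/\ln\gamma\rceil$. The lower bounds follow from Theorem 4 with $\gamma_2=1/2$.

## SOME PRACTICAL CONCLUSIONS

The restriction $\gamma_1\gamma_2<1$ does not ensure stability of the recommended scheme, however small the noise. By Theorem 3, no other restriction on these two numbers alone can do so. The theorem of [1] about (2) is unaffected, since that rule uses the length of the gradient.

With exact gradients, it is much safer in the worst case to enlarge the step only when the cosine exceeds a fixed positive number, for example $1/2$. For fixed $\gamma_2$ and $\gamma_1$ near $1$, convergence is then guaranteed for condition numbers up to an exponential function of $1/(\gamma_1-1)$. The acute-angle test tolerates only condition numbers of order $(\gamma_1-1)^{-2}$.

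If no bound on $\varkappa$ is available, one may let $\gamma_1$ decrease to $1$ with the iteration number, keeping the product of its values infinite. Condition (14) then holds from some time on, and the proof of Theorem 4 gives eventual linear convergence for every $\varkappa$.

We have not optimized the constants. The examples need a dimension that grows as $\gamma\to1$, so the thresholds in a fixed dimension remain open, as do those for randomized rules.

## LITERATURE CITED

1. S. P. Uryas'ev, "Step control for direct stochastic-programming methods," Kibernetika, No. 6, 85–87, 94 (1980).
2. H. Kesten, "Accelerated stochastic approximation," Ann. Math. Statist., 29, 41–59 (1958).
3. M. Riedmiller and H. Braun, "A direct adaptive method for faster backpropagation learning: the RPROP algorithm," in: Proc. IEEE Int. Conf. on Neural Networks (1993), pp. 586–591.
4. A. Plakhov and P. Cruz, "A stochastic approximation algorithm with multiplicative step size adaptation," arXiv:math/0503434 (2005).
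5. F. Mirzoakhmedov and S. P. Uryas'ev, "Adaptive step adjustment for a stochastic optimization algorithm," USSR Comput. Math. Math. Phys., 23, No. 6, 20–27 (1983).
6. A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, and F. Wood, "Online learning rate adaptation with hypergradient descent," in: Proc. ICLR (2018).
7. Y.-C. Chu, W. Gao, Y. Ye, and M. Udell, "Provable and practical online learning rate adaptation with hypergradient descent," arXiv:2502.11229 (2025).
8. Y. Malitsky and K. Mishchenko, "Adaptive gradient descent without descent," arXiv:1910.09529 (2019).
9. P. Richtárik and A. Mahran, "Near-optimal smooth convex optimization with a comparison oracle," arXiv:2611.29533 (2026).
10. J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999 (2020).
11. Y. Meng, C. Shen, L. Xue, and L.-H. Zhang, "Kahan's automatic step-size control for unconstrained optimization," arXiv:2508.06002 (2025).
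12. A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Math. Program., 161, 307–345 (2017).
13. B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: a constructive approach," IEEE Control Syst. Lett., 7 (2023).
14. J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418 (2026).
15. D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," arXiv:1706.02235 (2017).
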